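\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\top}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Near-Optimal Graph Recovery in Gaussian Graphical Regression Models with Dense Covariate Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

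\begin{document}
\maketitle

\begin{abstract}
Gaussian graphical regression lets the mean and the precision matrix of $p$ responses depend on $q$ covariates. Existing guarantees for large $q$ require sparse covariate effects and a well-conditioned design. We remove both requirements and nearly determine the sample size needed to recover the graph. We assume that the natural parameters are affine in covariates that lie in a cube, and that the precision matrix is well conditioned and the mean has bounded entries on the whole cube. Every covariate may act on every edge, and the covariate distribution is arbitrary.

If the graph has degree at most $d$ and every edge has root mean square strength at least $\kappa$, then $O\{(\kappa^{-4}+d^2\kappa^{-2})\log(pq)\}$ observations suffice for exact recovery. For $p,q\ge\kappa^{-8}$ and $d$ up to its largest possible order $\kappa^{-2}$, this is minimax optimal up to a factor $d^{o(1)}\log(pq)$. With no degree assumption, the sample complexity is $\kappa^{-6+o(1)}$ up to a factor $\log(pq)$, against $\kappa^{-2}\log p$ without covariates. We also obtain the nearly minimax rate for estimating each edge as a function of the covariates. Our estimator solves $(2q+2)^{O(\kappa^{-2})}$ weighted convex programs per pair of responses. Polynomial-time variants attain the same bound when $d$ is bounded, or when the covariates have bounded kurtosis and the mean has bounded Euclidean norm.
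\end{abstract}

\section{Introduction}
In a Gaussian graphical model (GGM), the missing edges of a graph are the zeros of the precision matrix of a random vector $\bm X\in\R^p$, and they encode its conditional independences \citep{lauritzen}. The cost of learning this graph is well understood. If the precision matrix is well conditioned and each edge has magnitude at least $\kappa$, then of order $\kappa^{-2}\log p$ observations are necessary \citep{wwr}. That many also suffice, by nodewise regression \citep{mb} with best subset selection \citep{wainwright}.

In co-expression quantitative trait locus (eQTL) studies, however, subjects do not share one network. Genetic variants may change both the expression of genes and the dependence between them. For a vector of covariates $\bm U\in\R^q$, this leads to the model
\begin{equation}\label{eq:model}
\bm X\mid \bm U=\bm u\ \sim\ N\big(\bm\mu(\bm u),\bm\Omega^{-1}(\bm u)\big).
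\end{equation}
\citet{zhangli} introduced \emph{Gaussian graphical regression}, in which $\bm\mu$ and $\bm\Omega$ are affine in $\bm u$. \citet{liuyu} instead take the natural parameters $\bm\Omega\bm\mu$ and $\bm\Omega$ to be affine, which makes each nodewise regression jointly convex. Related work gives a multi-task estimator \citep{multitask}, debiased inference \citep{meng}, and a positive definite parametrization for a fixed number of covariates \citep{wanggao}.

When $q$ is large, the guarantees in this literature rest on sparsity of the covariate effects. For support recovery, \citet{liuyu} need fewer than $\sqrt n$ nonzero coefficients per node, a well-conditioned and mutually incoherent design, and a lower bound on every nonzero coefficient. These conditions are hard to defend in genetics. Complex traits are thought to be shaped by very many variants of tiny effect \citep{boyle}, nearby variants are almost collinear, and many variants are rare. It is natural to ask whether the graph can be learned at all in this situation when $q\gg n$, and at what cost.

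In this work we answer both questions, assuming that the model is well conditioned and has bounded means on the whole cube of covariate values. We measure the strength of an edge by the root mean square of $\Omega_{jk}(\bm U)$ over the population. For graphs of degree at most $d$ whose edges have strength at least $\kappa$, and for $p,q\geq\kappa^{-8}$, the number of observations needed is
\begin{equation}\label{eq:headline}
\frac{1}{\kappa^4}+\frac{d^2}{\kappa^2},
\end{equation}
up to a factor $d^{o(1)}\log(pq)$. No sparsity in the covariates and no condition on their distribution is used. Bounded eigenvalues force $d=O(\kappa^{-2})$, and \eqref{eq:headline} refers to this range. The worst case over $d$ is therefore $\kappa^{-6}$, so dense covariate effects raise the exponent of $1/\kappa$ from two to six.

The contributions are organized as follows. Section~\ref{sec:setup} shows that the eigenvalue bounds already make the covariate effects on each edge summable. The usual slow-rate analysis of $\ell_1$-constrained regression \citep{greenshtein} then leads to a sample size of order $d^2\kappa^{-4}\log(pq)$, much as in the analysis of Ising models by \citet{klivans}. Section~\ref{sec:estimation} develops an estimator that improves this to \eqref{eq:headline} by refitting a convex criterion under many weightings of the subjects. Section~\ref{sec:theory} gives its error bound, nearly matching lower bounds, and a result showing that the assumption on the whole cube cannot be dropped. The main ingredient of the lower bound is an exact identity for mixtures of rotated GGMs. Proofs are in Appendix~\ref{appdx:proofs}.

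We write $[m]=\{1,\dots,m\}$, $\bm e_j$ for the $j$-th standard basis vector, and $\TV$ for total variation distance. Throughout, $p\ge2$ and $q,d\ge1$. The letters $c$ and $C$ denote positive constants that depend only on the constant $M$ introduced below and may change from line to line. We set
\[
\lambda=\sqrt{\log(pq)/n}.
\]

\section{Model Formulation and Summability of Covariate Effects}\label{sec:setup}

\subsection{The Model and Its Graph}
Let $\bm U$ have an arbitrary distribution on $[-1,1]^q$, and put $u_0=1$. We specify \eqref{eq:model} through its natural parameters,
\begin{equation}\label{eq:spec}
\bm\theta(\bm u):=\bm\Omega(\bm u)\bm\mu(\bm u)=\sum_{h=0}^q\bm\theta_hu_h,
\qquad
\bm\Omega(\bm u)=\sum_{h=0}^q\bm B_hu_h,
\end{equation}
with symmetric matrices $\bm B_h$. The model of \citet{liuyu} is the case in which $\bm\theta_0=\bm0$ and the diagonal of $\bm\Omega(\bm u)$ is constant. Our upper bounds need neither restriction. Our lower bounds use only models with zero mean and constant diagonal, which fit the specifications of both \citet{zhangli} and \citet{liuyu}.

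We observe $n$ independent copies $(\bm x^{(i)},\bm u^{(i)})$ of $(\bm X,\bm U)$. For functions $f,g$ of the covariates, write
\[
\|f\|^2=\EE f(\bm U)^2,\qquad
\langle f,g\rangle_n=\frac1n\sum_{i=1}^nf(\bm u^{(i)})g(\bm u^{(i)}),\qquad
\|f\|_n^2=\langle f,f\rangle_n .
\]
The \emph{graph} $E$ consists of the pairs $j\ne k$ such that $[\bm B_h]_{jk}\ne0$ for some $h\ge0$. The \emph{strength} of an edge is $\|\Omega_{jk}\|$. An edge may be strong although each of its coefficients is tiny, or although it averages to zero over the population.

\subsection{Bounded Eigenvalues Imply Summable Effects}
Fix a constant $M\ge2$.

\begin{assumption}\label{as:eig}
For all $\bm u\in[-1,1]^q$, the eigenvalues of $\bm\Omega(\bm u)$ lie in $[1/M,M]$.
\end{assumption}

\begin{assumption}\label{as:mean}
For all $\bm u\in[-1,1]^q$, we have $\|\bm\mu(\bm u)\|_\infty\le M$.
\end{assumption}

Both have counterparts among the sufficient conditions in Appendix~B of \citet{liuyu}. Suppose the covariates are binary and every combination has positive probability, however small. Then Assumption~\ref{as:eig} is equivalent, by convexity, to the usual almost sure eigenvalue bound. The diagonal dominance condition used to ensure positive definiteness in \citet{multitask} is also a condition on the whole cube.

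Let $\cP(d)$ be the class of models \eqref{eq:model} and \eqref{eq:spec} that satisfy Assumptions~\ref{as:eig} and~\ref{as:mean} and whose graph has maximum degree at most $d$. Let $\cP(d,\kappa)$ be the subclass in which every edge has strength at least $\kappa$. Since $\sum_k\Omega_{jk}(\bm u)^2\le M^2$, every graph in this subclass has degree at most $M^2/\kappa^2$.

An affine function $f(\bm u)=\sum_{h=0}^qf_hu_h$ satisfies
\[
|f|_1:=\sum_{h=0}^q|f_h|=\max_{\bm u\in[-1,1]^q}|f(\bm u)|.
\]
Hence every model in $\cP(d)$ obeys
\begin{equation}\label{eq:summable}
|\Omega_{jk}|_1\le M,\qquad|\theta_j|_1\le M^2(d+1),
\end{equation}
whatever the value of $q$. The eigenvalue bounds thus act as a regularizer, much as sign constraints do in nonnegative least squares \citep{slawski}.

\section{Estimation}\label{sec:estimation}
Our estimators take $M$ and $d$ as inputs. When only $\kappa$ is known, one may use $d=\lfloor M^2/\kappa^2\rfloor$.

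\subsection{A Weighted Convex Criterion}
For any $\bm v,\bm a\in\R^p$ and $b\in\R$, suppressing the argument $\bm u$ on the right,
\begin{equation}\label{eq:variational}
\EE\big\{2\bm v^\T\bm a-(\bm a^\T\bm X-b)^2\mid\bm U=\bm u\big\}
=\bm v^\T\bm\Omega\bm v-(\bm a-\bm\Omega\bm v)^\T\bm\Omega^{-1}(\bm a-\bm\Omega\bm v)-(\bm a^\T\bm\mu-b)^2 .
\end{equation}
This is a form of the score matching criterion \citep{hyvarinen}. Its maximum is $\bm v^\T\bm\Omega(\bm u)\bm v$, attained at $\bm a^*(\bm u)=\bm\Omega(\bm u)\bm v$ and $b^*(\bm u)=\bm v^\T\bm\theta(\bm u)$. Under the natural parametrization, both maximizers are affine in $\bm u$.

Take $\bm v=\bm e_j\pm\bm e_k$ with $j\neq k$. By \eqref{eq:summable} and Assumption~\ref{as:eig}, $(\bm a^*,b^*)$ belongs to the convex set of affine functions
\[
\cC_{\bm v}=\Big\{(\bm a,b):\ \sum_{l=1}^p|a_l|_1+|b|_1\le8M^2d,\quad|\bm v^\T\bm a|_1\le2M\Big\}.
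\]
For a weight function $w\ge0$, define
\begin{equation}\label{eq:value}
\hat T(w,\bm v)=\max_{(\bm a,b)\in\cC_{\bm v}}\ \frac1n\sum_{i=1}^nw(\bm u^{(i)})
\Big[2\bm v^\T\bm a(\bm u^{(i)})-\big\{\bm a(\bm u^{(i)})^\T\bm x^{(i)}-b(\bm u^{(i)})\big\}^2\Big].
\end{equation}
This is a convex quadratic program. We use its optimal value as the estimate, as the natural lasso does for an error variance \citep{yubien}. For a function $g$ with positive and negative parts $g_+$ and $g_-$, polarization gives the following estimate of $\langle g,\Omega_{jk}\rangle_n$:
\[
\hat I_{jk}(g)=\frac14\Big\{\hat T(g_+,\bm e_j+\bm e_k)-\hat T(g_+,\bm e_j-\bm e_k)-\hat T(g_-,\bm e_j+\bm e_k)+\hat T(g_-,\bm e_j-\bm e_k)\Big\}.
\]

\subsection{Estimating the Edges and the Graph}
For an integer $m\ge1$, let $\cG_m$ be the set of averages of $m$ functions from $\{\pm2Mu_h:0\le h\le q\}$, with repetition allowed. We estimate each edge by
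\begin{equation}\label{eq:estimator}
\hat\Omega_{jk}\in\argmin_{|f|_1\le M}\Psi_{jk}(f),\qquad
\Psi_{jk}(f)=\max_{g\in\cG_m}\big\{2\hat I_{jk}(g)-2\langle g,f\rangle_n-\|g\|_n^2\big\}.
\end{equation}
This is a minimum distance estimator in the spirit of \citet{yatracos}. It requires at most $4(2q+2)^m$ programs of the form \eqref{eq:value} and one linear program. The estimated graph is
\begin{equation}\label{eq:threshold}
\hat E=\big\{\{j,k\}:\|\hat\Omega_{jk}\|_n>\kappa/2\big\}.
\end{equation}

\subsection{Polynomial-Time Variants}
The first variant uses only $\cG_1$:
\[
\tilde\Omega_{jk}\in\argmin_{|f|_1\le M}\ \max_{g\in\cG_1}\big|\hat I_{jk}(g)-\langle g,f\rangle_n\big|.
\]

The second splits the sample in half. On the first half, solve \eqref{eq:value} with $w\equiv1$ for $\bm v=\bm e_j\pm\bm e_k$. For each $\bm u$, project the fitted value $(\hat{\bm a}(\bm u),\hat b(\bm u))$ onto the Euclidean ball of radius $2M^2$ in $\R^{p+1}$, and call the result $(\bar{\bm a}(\bm u),\bar b(\bm u))$. On the second half, form the outcomes
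\[
Z^\pm=2\bm v^\T\bar{\bm a}(\bm U)-\{\bar{\bm a}(\bm U)^\T\bm X-\bar b(\bm U)\}^2 .
\]
Let $\check\Omega_{jk}$ be the least squares fit of $(Z^+-Z^-)/4$ over $\{f:|f|_1\le M\}$. Both variants solve polynomially many convex programs of polynomial size.

\section{Theoretical Properties}\label{sec:theory}
We first bound the error of the estimated edges, then give lower bounds, and then turn to graph recovery.

\begin{theorem}\label{thm:upper}
For every model in $\cP(d)$ and all $n,m\ge1$, with probability at least $1-(pq)^{-2}$,
\[
\max_{j\ne k}\|\hat\Omega_{jk}-\Omega_{jk}\|^2\le C\Big\{\frac{(d^2+m)\log(pq)}n+\frac1m\Big\}.
\]
In particular, with $m=\lceil1/\lambda\rceil$,
\begin{equation}\label{eq:rate}
\max_{j\ne k}\|\hat\Omega_{jk}-\Omega_{jk}\|\le C\bigg\{\Big(\frac{\log(pq)}n\Big)^{1/4}+d\Big(\frac{\log(pq)}n\Big)^{1/2}\bigg\}.
\end{equation}
\end{theorem}

The next assumption is used only for the second polynomial-time variant. Its first part holds for independent random signs, and it does not bound the eigenvalues of the covariance matrix of $\bm U$.

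\begin{assumption}\label{as:kurtosis}
Every affine $f$ satisfies $\EE f(\bm U)^4\le M^2\|f\|^4$, and $\|\bm\mu(\bm u)\|_2\le M$ for all $\bm u\in[-1,1]^q$.
\end{assumption}

\begin{theorem}\label{thm:poly}
For every model in $\cP(d)$ and $n\ge2$, each of the following holds with probability at least $1-(pq)^{-2}$.
\begin{enumerate}
\item[(a)] $\max_{j\ne k}\|\tilde\Omega_{jk}-\Omega_{jk}\|^2\le Cd\lambda$.
\item[(b)] Under Assumption~\ref{as:kurtosis}, $\check\Omega_{jk}$ satisfies the bound \eqref{eq:rate}.
\end{enumerate}
\end{theorem}

Both terms of \eqref{eq:rate} are necessary, up to lower-order factors.

\begin{theorem}\label{thm:lower}
Suppose $\min(p,q)\ge C$, $p>d$, and $q\ge\max(d,n^2)$. For every estimator $(\hat f_{jk})$ there is a model in $\cP(d)$ under which, with probability at least $2/5$,
\[
\max_{j\ne k}\|\hat f_{jk}-\Omega_{jk}\|\ge
c\min\bigg\{1,\Big(\frac{\log\min(p,q)}n\Big)^{1/4}\bigg\}
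+c\,e^{-C\sqrt{\log d}}\min\Big\{1,\frac d{\sqrt n}\Big\}.
\]
\end{theorem}

Let $n^*(d,\kappa)$ be the smallest $n$ for which some estimator returns $E$ exactly, with probability at least $2/3$, under every model in $\cP(d,\kappa)$. Our main result bounds it from both sides.

\begin{theorem}\label{thm:graph}
\begin{enumerate}
\item[(a)] Let $0<\kappa\le1$ and $m=\lceil C_0/\kappa^2\rceil$, where $C_0$ is a suitable constant depending only on $M$. If
\[
n\ge C\Big(\frac1{\kappa^4}+\frac{d^2}{\kappa^2}\Big)\log(pq),
\]
then $\PP(\hat E=E)\ge1-(pq)^{-2}$ for every model in $\cP(d,\kappa)$.
\item[(b)] If $\kappa\le c$, $d\le(24\kappa)^{-2}$, and $p,q\ge\kappa^{-8}$, then
\[
n^*(d,\kappa)\ge c\Big(\frac{\log\min(p,q)}{\kappa^4}+e^{-C\sqrt{\log d}}\,\frac{d^2}{\kappa^2}\Big).
\]
\end{enumerate}
\end{theorem}

Part (a) also holds with $\check\Omega_{jk}$ in \eqref{eq:threshold} under Assumption~\ref{as:kurtosis}. It holds with $\tilde\Omega_{jk}$ when $n\ge Cd^2\kappa^{-4}\log(pq)$.

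\begin{corollary}\label{cor:six}
Suppose $\kappa\le c$ and $p,q\ge\kappa^{-8}$.
\begin{enumerate}
\item[(a)] If $d\le1/\kappa$ and $\log p\asymp\log q$, then $n^*(d,\kappa)\asymp\kappa^{-4}\log p$.
\item[(b)] With no restriction on the degree,
\[
\kappa^{-6}e^{-C\sqrt{\log(1/\kappa)}}\ \le\ n^*(p-1,\kappa)\ \le\ C\kappa^{-6}\log(pq).
\]
\end{enumerate}
\end{corollary}

Finally, it is essential that Assumption~\ref{as:eig} hold on the whole cube. Otherwise no sample size of the form $\mathrm{poly}(1/\kappa)\log(pq)$ suffices.

\begin{proposition}\label{prop:support}
Fix $A\ge2$ and let $n=p=q=\lceil\kappa^{-A}\rceil$. Enlarge $\cP(p-1,\kappa)$ by requiring Assumptions~\ref{as:eig} and~\ref{as:mean} only on the support of $\bm U$. For all sufficiently small $\kappa$, no estimator recovers $E$ with probability at least $2/3$ throughout the enlarged class.
\end{proposition}

\subsection{Understanding the Theoretical Guarantees}
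Without covariates, the minimax entrywise rate for a sparse precision matrix is $\lambda+d\lambda^2$ \citep{ren}. Our rate \eqref{eq:rate} is $\sqrt\lambda+d\lambda$. Its first term is the familiar rate for regression over an $\ell_1$ ball \citep{raskutti}, here for a single edge. Its second term is the squared error for a whole row of $\bm\Omega(\cdot)$, which enters each entry as a bias.

The weights in \eqref{eq:value} control where this bias falls. An unweighted fit has squared error of order $d\lambda$ on average over subjects. That error may be concentrated on a small subpopulation and mask an edge that is active only there. Refitting with the weights $g_\pm$ makes the leading error of $\hat I_{jk}(g)$ proportional to $\|g\|_n$. Searching over $\cG_m$ then costs only an additive term, which is why $d^2$ and $m$ are added rather than multiplied in Theorem~\ref{thm:upper}. Data-driven weightings are also used in conditional independence testing \citep{lundborg}, there with a single weighting learned on a separate sample.

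The two lower bounds come from different models. The first spreads one edge over about $\kappa^{-2}$ independent covariates. The second uses $O(d)$ covariates to split a rare subpopulation into about $d$ groups, each with its own network on about $d$ nodes. It shows that one edge cannot be detected until each group has nearly $d$ subjects. \citet{kong} used rotation invariance and moment matching to prove a nearly linear lower bound for estimating explained variance in one population. We use the same two ideas, but we need a constant diagonal and a total variation bound small enough to be summed over all groups. Lemma~\ref{lem:hidden} provides both.

Our target differs from that of \citet{liuyu}. They recover the support of each $\bm B_h$, and their rate is faster when the effects are sparse. In our class the individual $\bm B_h$ need not be identifiable, since two covariates may coincide. If the second moment matrix of $(1,\bm U)$ has smallest eigenvalue $\phi>0$, then \eqref{eq:rate} divided by $\sqrt\phi$ bounds the $\ell_2$ error of the coefficient vector of every edge. Large covariate effects can then be located without sparsity or incoherence.

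\section{Discussion}
We have shown that sparsity of the covariate effects is not needed to learn a covariate-dependent graph. When the model is well conditioned with bounded means on the whole covariate cube, the number of covariates enters only through its logarithm. The price is paid in the edge strength instead. The exponent of $1/\kappa$ is four for degrees up to $1/\kappa$, and it rises to six at the largest possible degree.

Three questions remain open. Our bounds on the term $d^2/\kappa^2$ differ by a factor $e^{O(\sqrt{\log d})}\log(pq)$. The lower bound on that term uses dependent covariates, so a smaller sample may suffice for independent ones when $d\gg1/\kappa$. Finally, we do not know whether \eqref{eq:rate} can be attained in polynomial time for all covariate distributions and degrees. In that generality, our polynomial-time guarantee for graph recovery is $O\{\kappa^{-8}\log(pq)\}$ observations.

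\appendix

\section{Proofs of Theoretical Results}\label{appdx:proofs}
We use the inequalities of Hoeffding and Bernstein, Gaussian concentration for Lipschitz functions, and standard net arguments without further comment; see \citet{vershynin}. We recall one result from the literature and prove three lemmas before turning to the theorems.

\subsection{Technical Lemmas}

\begin{lemma}[\citealt{km}; \citealt{tropp}, Proposition 5.1]\label{lem:smallball}
Let $\bm V_1,\dots,\bm V_n$ be independent copies of a random vector $\bm V$, let $\epsilon_i$ be independent random signs, and let $\mathcal S$ be a set of vectors. For all $\eta,x>0$, with probability at least $1-e^{-x^2/2}$,
\[
\inf_{\bm\gamma\in\mathcal S}\Big\{\sum_{i}(\bm\gamma^\T\bm V_i)^2\Big\}^{1/2}
\ge\eta\sqrt n\inf_{\bm\gamma\in\mathcal S}\PP(|\bm\gamma^\T\bm V|\ge2\eta)
-\frac2{\sqrt n}\EE\sup_{\bm\gamma\in\mathcal S}\sum_{i}\epsilon_i\bm\gamma^\T\bm V_i-\eta x .
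\]
\end{lemma}

The next lemma is the basis of the upper bound.

\begin{lemma}\label{lem:value}
Fix a model in $\cP(d)$, a vector $\bm v=\bm e_j\pm\bm e_k$, a function $w$ with values in $[0,2M]$, and $x\ge1$. Put $r^2=\{d^2\log(pq)+x\}/n$. Conditionally on the covariates, with probability at least $1-8pqe^{-x}$,
\[
\big|\hat T(w,\bm v)-\langle w,\bm v^\T\bm\Omega\bm v\rangle_n\big|\le C(r\|w\|_n+r^2).
\]
\end{lemma}

\begin{proof}
\textit{Step 1: Decomposition.}
For one subject, suppressing the argument $\bm u$, define
\[
\sigma^2=\bm v^\T\bm\Omega\bm v\in[2/M,2M],\qquad
\xi=\bm v^\T\bm\Omega(\bm X-\bm\mu),\qquad
\bm Y=\bm X-\bm v\xi/\sigma^2 .
\]
Then $\xi=\bm a^{*\T}\bm X-b^*\sim N(0,\sigma^2)$ and $\mathrm{Cov}(\bm X,\xi)=\bm v$, so $\bm Y$ is independent of $\xi$. Each $Y_l$ is Gaussian with absolute mean and variance at most $M$. Put $Y_0=1$.

For $(\bm a,b)\in\cC_{\bm v}$, let $\zeta=\bm v^\T\bm a/\sigma^2$ and $R=(\bm a-\bm a^*)^\T\bm Y-(b-b^*)$. Then $|\zeta|\le M^2$ and $\bm a^\T\bm X-b=\zeta\xi+R$. Write $F=\zeta R$. Using $\zeta^2\ge2\zeta-1$ and $R^2\ge F^2/M^4$,
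\begin{align*}
2\bm v^\T\bm a-(\bm a^\T\bm X-b)^2&=2\zeta\sigma^2-\zeta^2\xi^2-2F\xi-R^2\\
&\le\sigma^2+(2\zeta-1)(\sigma^2-\xi^2)-2F\xi-F^2/M^4 .
\end{align*}
At $(\bm a^*,b^*)$ the left side equals $\sigma^2+(\sigma^2-\xi^2)$.

Now restore the subject index. The vector $(F_i)_{i\in[n]}$ lies in the convex hull $\cK$ of the vectors
\[
\pm32M^3d\,\big(u_h^{(i)}u_{h'}^{(i)}Y_{il}/\sigma_i^2\big)_{i\in[n]},\qquad0\le h,h'\le q,\quad0\le l\le p .
\]
The set $\cK$ does not depend on $\bm\xi=(\xi_i)$. Therefore
\begin{equation}\label{eq:three}
n\big|\hat T(w,\bm v)-\langle w,\bm v^\T\bm\Omega\bm v\rangle_n\big|
\le\Big|\sum_iw_i(\sigma_i^2-\xi_i^2)\Big|
+4M\max_{0\le h\le q}\Big|\sum_iw_iu_h^{(i)}\Big(1-\frac{\xi_i^2}{\sigma_i^2}\Big)\Big|+\Phi(\bm\xi),
\end{equation}
where $\Phi(\bm\xi)=\max_{\bm F\in\cK}\sum_iw_i(-2F_i\xi_i-F_i^2/M^4)\ge0$.

\textit{Step 2: The first two terms.}
Let $W^2=\sum_iw_i^2$. By Bernstein's inequality, outside an event of probability $(2q+4+p)e^{-x}$, the first two terms of \eqref{eq:three} are at most $C(W\sqrt x+x)$, and
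\begin{equation}\label{eq:columns}
\max_{l}\sum_iw_i^2Y_{il}^2\le C(W^2+x).
\end{equation}

\textit{Step 3: The term $\Phi$.}
Condition on vectors $\bm Y_i$ that satisfy \eqref{eq:columns}. Dropping the quadratic term and bounding a maximum of finitely many Gaussian variables gives
\[
\EE\Phi\le Cd\sqrt{\log(pq)}\,(W+\sqrt x).
\]
Let $\bm F$ attain $\Phi(\bm\xi)$. Since $s\bm F\in\cK$ for $s\in[0,1]$, the derivative of the objective at $s=1$ is nonnegative. This gives $\Phi(\bm\xi)\ge\sum_iw_iF_i^2/M^4$. For any $\bm\xi'$, the Cauchy--Schwarz inequality then yields
\[
\Phi(\bm\xi)-\Phi(\bm\xi')\le2\sum_iw_iF_i(\xi_i'-\xi_i)\le C\sqrt{\Phi(\bm\xi)}\,\|\bm\xi-\bm\xi'\|_2 .
\]
Hence $\sqrt\Phi$ is $C$-Lipschitz. By Gaussian concentration, $\Phi\le2\EE\Phi+Cx$ with probability at least $1-e^{-x}$.

Altogether, \eqref{eq:three} is at most $C\{d\sqrt{\log(pq)}+\sqrt x\}(W+\sqrt x)$ outside an event of probability $(2q+p+5)e^{-x}\le8pqe^{-x}$. Dividing by $n$ completes the proof.
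\end{proof}

The first lower bound is a second moment calculation of the kind used for detection in sparse regression \citep{ingster}.

\begin{lemma}\label{lem:weak}
Let $\bm U$ be uniform on $\{-1,1\}^q$ and let $\bm\mu\equiv\bm0$. Suppose $p\ge C$, and let $m\ge1$ be an integer with $m^4\le q$ and $n\le cm^2\log\min(p,q)$. There is a prior on models in $\cP(1)$ with unit diagonal and exactly one edge, of strength $1/(4\sqrt m)$, under which the law of the sample is within total variation $1/10$ of its law under $\bm\Omega\equiv\bm I$.
\end{lemma}

\begin{proof}
Fix $m$ disjoint blocks of $\lfloor q/m\rfloor$ covariates. Draw one index $h_l$ uniformly from each block, and set $\omega(\bm u)=(4m)^{-1}\sum_{l=1}^mu_{h_l}$. Place the edge $\omega$ on a pair drawn uniformly from $\lfloor p/2\rfloor$ fixed disjoint pairs of nodes. Then $|\omega|\le1/4$, $\|\omega\|^2=1/(16m)$, and $\EE\omega(\bm U)^4\le m^{-2}$.

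Consider the likelihood ratios, relative to $\bm\Omega\equiv\bm I$, of two independent draws from the prior. If their edges lie on different pairs, their product has null expectation one. Otherwise, for one subject and given $\bm U$, the expectation is
\[
\Big\{\frac{(1-\omega^2)(1-\omega'^2)}{1-(\omega+\omega')^2}\Big\}^{1/2}
=\Big\{1+\frac{2\omega\omega'+\omega^2\omega'^2}{1-(\omega+\omega')^2}\Big\}^{1/2}
\le1+\omega\omega'+C(\omega^4+\omega'^4).
\]
Its mean over $\bm U$ is at most $1+L/(16m^2)+C/m^2$, where $L\sim\mathrm{Bin}(m,1/\lfloor q/m\rfloor)$ counts the shared indices. The $\chi^2$ divergence is therefore at most
\[
\frac{e^{Cn/m^2}}{\lfloor p/2\rfloor}\,\EE e^{nL/(16m^2)}
\le\frac3p\,e^{Cn/m^2}\exp\Big(\frac{2m^2}qe^{n/(16m^2)}\Big).
\]
For small $c$ we have $e^{Cn/m^2}\le\sqrt p$ and $e^{n/(16m^2)}\le\sqrt q$. The bound is then at most $3e^2/\sqrt p$, which proves the lemma.
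\end{proof}

\subsection{Hiding One Edge Behind Random Rotations}\label{sec:hidden}
Let $\rho\in(0,1/32]$ be an absolute constant, to be chosen in Section~\ref{sec:lowerproof}. Fix integers $K\ge1$ and $D\ge12K$. For $i=0,\dots,K$, put $\rho_i=\rho\{(1+i/K)/2\}^{1/2}$. Define numbers $\alpha_i$ by the partial fraction expansion
\begin{equation}\label{eq:partial}
\varphi(z)=\frac{z(z-1)^{K-1}}{\prod_{i=0}^K(z-\rho_i^2)}=\sum_{i=0}^K\frac{\alpha_i}{z-\rho_i^2}.
\end{equation}
Multiplying by $z$ and letting $z\to\infty$ gives $\sum_i\alpha_i=1$. The residues satisfy $|\alpha_i|\le(2K/\rho^2)^K/\{i!(K-i)!\}$, so $\sum_i|\alpha_i|\le(4e/\rho^2)^K$. Set
\[
\tau=\frac{\rho^3}2\Big(\frac{\rho^2}{4e}\Big)^K,\qquad s_i=\big(\tau|\alpha_i|/\rho_i\big)^{1/2}.
\]

Split $[D]$ into classes $0,\dots,K$, each of size at least $\lfloor D/(K+1)\rfloor$. In each class, call two indices \emph{active} and the others \emph{spectators}. Each class has at least $D/(4K)$ spectators. Let $\bm\Lambda$ be the diagonal matrix equal to $\rho_i$ on class $i$.

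For $t\in[0,1]$, define $\bm\beta,\bm\beta_t'\in\R^D$ to be zero on the spectators. On the active indices of class $i$, let them equal $s_i(1,0)$ and $\sign(\alpha_i)s_i(t,\sqrt{1-t^2})$, respectively. Then
\[
\|\bm\beta\|_2=\|\bm\beta_t'\|_2\le\rho,\qquad\bm\beta^\T\bm\Lambda\bm\beta_t'=t\tau .
\]

Let $X_1,X_2$ be independent standard normal variables. Given them, let $(\bm V,\bm W)\in\R^{2D}$ be Gaussian with mean $(X_1\bm\beta,X_2\bm\beta_t')$ and precision matrix
$\left(\begin{smallmatrix}\bm I&-\bm\Lambda\\-\bm\Lambda&\bm I\end{smallmatrix}\right)$.
For orthogonal matrices $\bm O,\bm O'$, the vector $(X_1,X_2,\bm O\bm V,\bm O'\bm W)$ is centered Gaussian with precision matrix
\begin{equation}\label{eq:groupprecision}
\bm\Delta-t\tau\bm J+\bm A .
\end{equation}
Here $\bm\Delta=\diag(1+\|\bm\beta\|_2^2,1+\|\bm\beta\|_2^2,1,\dots,1)$, $\bm J=\bm e_1\bm e_2^\T+\bm e_2\bm e_1^\T$, and $\bm A$ is the symmetric matrix
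\[
\bm A=\begin{pmatrix}
0&0&*&*\\
0&0&*&*\\
-\bm O\bm\beta&\bm O\bm\Lambda\bm\beta_t'&\bm0&*\\
\bm O'\bm\Lambda\bm\beta&-\bm O'\bm\beta_t'&-\bm O'\bm\Lambda\bm O^\T&\bm0
\end{pmatrix}.
\]
The diagonal of \eqref{eq:groupprecision} depends on neither $t$ nor the rotations. The edge $\{1,2\}$ is absent at $t=0$ and has magnitude $\tau$ at $t=1$. Also $\|\bm A\|_{\op}\le4\rho\le1/8$.

Draw $\bm O,\bm O'$ independently from the Haar measure, and then draw $N$ independent observations from this Gaussian law. Let $Q_{t,N}$ be their joint distribution, with the rotations unobserved.

\begin{lemma}\label{lem:hidden}
There is a constant $C_1$, depending only on $\rho$, such that for all $N\ge1$,
\[
\TV(Q_{0,N},Q_{1,N})\le\sqrt N\,\Big(\frac{C_1KN}D\Big)^{(K+1)/2}.
\]
\end{lemma}

\begin{proof}
\textit{Step 1: Reduction to Gram matrices.}
Let $\bm x_1,\bm x_2,\bm v_l,\bm w_l\in\R^N$ collect the $N$ values of $X_1,X_2,V_l,W_l$ before rotation. Put $\bm G=\sum_l\bm v_l\bm v_l^\T$ and $\bm G'=\sum_l\bm w_l\bm w_l^\T$. Given the unrotated data, the two rotated data matrices are independent and uniform on the orbits determined by $\bm G$ and $\bm G'$. It therefore suffices to compare the laws of $(\bm x_1,\bm x_2,\bm G,\bm G')$.

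The law of $(\bm x_1,\bm x_2)$ does not depend on $t$. We condition on these vectors and write $\EE_t$ for the conditional expectation. The pairs $(\bm v_l,\bm w_l)$ are then independent, with means $(\beta_l\bm x_1,\beta'_{t,l}\bm x_2)$.

\textit{Step 2: The Laplace transform.}
For symmetric $N\times N$ matrices $\bm T,\bm T'$ near zero, define
\[
\mathcal E=\exp\big\{\tfrac12\tr(\bm T\bm G)+\tfrac12\tr(\bm T'\bm G')\big\},
\]
and put $\bm P=\bm I-\bm T$, $\bm P'=\bm I-\bm T'$, and $\bm R_i=(\bm P'\bm P-\rho_i^2\bm I)^{-1}$. Under the law tilted by $\mathcal E$, the pairs remain independent and Gaussian. A pair in class $i$ has covariance matrix
\begin{equation}\label{eq:tilted}
\bm C_i=\begin{pmatrix}\bm P&-\rho_i\bm I\\-\rho_i\bm I&\bm P'\end{pmatrix}^{-1}
=\begin{pmatrix}\bm R_i\bm P'&\rho_i\bm R_i\\\rho_i\bm R_i^\T&\bm P\bm R_i\end{pmatrix}.
\end{equation}

Write $\bar{\bm T}=\diag(\bm T,\bm T')$. A pair in class $i$ with mean $\bm\nu$ contributes to $\EE_t\mathcal E$ the factor $\exp\{\frac12\bm\nu^\T(\bar{\bm T}+\bar{\bm T}\bm C_i\bar{\bm T})\bm\nu\}$, times a quantity that does not depend on $\bm\nu$. Within class $i$, the sums of $\beta_l^2$ and of $(\beta'_{t,l})^2$ do not depend on $t$, while $\rho_i\sum_l\beta_l\beta'_{t,l}=t\tau\alpha_i$. By \eqref{eq:partial},
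\begin{equation}\label{eq:laplace}
\EE_t\mathcal E=(\EE_0\mathcal E)\exp\big\{t\tau\,\bm x_1^\T\bm T\varphi(\bm P'\bm P)\bm T'\bm x_2\big\}.
\end{equation}

\textit{Step 3: The exponent as a tilted mean.}
Let $\bm S_i$ be the average, over the spectators $l$ in class $i$, of
\[
\begin{cases}
(\bm v_l-\rho_0\bm w_l)\bm v_l^\T-\bm I,&i=0,\\
\bm I-\rho_i^{-1}(1-\rho_i^2)\,\bm w_l\bm v_l^\T,&0<i<K,\\
\bm w_l(\bm w_l-\rho_K\bm v_l)^\T-\bm I,&i=K .
\end{cases}
\]
Spectators have mean zero under the tilted law. By \eqref{eq:tilted}, the tilted means of $\bm S_i$ in these three cases are
\begin{equation}\label{eq:means}
\bm T\bm R_0\bm P',\qquad(\bm P\bm P'-\bm I)\bm R_i^\T,\qquad\bm P\bm R_K\bm T' .
\end{equation}
The matrices $\bm S_i$ are independent under the tilted law. Moreover, $\bm P'f(\bm P\bm P')=f(\bm P'\bm P)\bm P'$ for any rational function $f$ without poles near $1$. Hence $\bm S=\bm S_0\bm S_1\cdots\bm S_K$ has tilted mean
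\[
\bm T\bm R_0\Big\{\prod_{0<i<K}(\bm P'\bm P-\bm I)\bm R_i\Big\}\bm P'\bm P\bm R_K\bm T'
=\bm T\varphi(\bm P'\bm P)\bm T' .
\]
Differentiating \eqref{eq:laplace} in $t$ and integrating over $[0,1]$, we obtain
\begin{equation}\label{eq:identity}
\EE_1\mathcal E-\EE_0\mathcal E=\tau\int_0^1\EE_t\big[\bm x_1^\T\bm S\bm x_2\;\mathcal E\big]\,dt .
\end{equation}

Both sides of \eqref{eq:identity} are Laplace transforms of finite signed measures in $(\bm G,\bm G')$. These measures have finite exponential moments near zero, so they are equal. Thus \eqref{eq:identity} holds with $\mathcal E$ replaced by any bounded measurable function of $(\bm G,\bm G')$. The matrix $\bm S$ is independent of $(\bm x_1,\bm x_2)$, and its law does not depend on $t$. Averaging over $\bm x_1,\bm x_2$ gives
\[
\TV(Q_{0,N},Q_{1,N})\le\EE|\bm x_1^\T\bm S\bm x_2|\le\big(\EE\|\bm S\|_F^2\big)^{1/2}.
\]

\textit{Step 4: The size of $\bm S$.}
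Taking $\bm T=\bm T'=\bm0$ in \eqref{eq:means} shows that each $\bm S_i$ is an average of independent centered matrices. There are at least $D/(4K)$ of them, and their entries have variances bounded in terms of $\rho$. So $\EE\|\bm S_i\|_F^2\le C_1KN^2/D$.

The law of $\bm S_i$ is invariant under orthogonal conjugation. Therefore $\EE\bm S_i\bm S_i^\T=\gamma_i\bm I$ with $\gamma_i\le C_1KN/D$. By independence, $\EE\|\bm S\|_F^2=N\prod_{i=0}^K\gamma_i$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\textit{Step 1.}
We have $|\cG_m|\le(2q+2)^m\le(pq)^{2m}$. Apply Lemma~\ref{lem:value} with $x=12m\log(pq)$ to all the programs, of which there are at most $2p^2|\cG_m|$. With probability at least $1-(pq)^{-3}$, for all $j\ne k$ and $g\in\cG_m$,
\begin{equation}\label{eq:uniform}
\big|\hat I_{jk}(g)-\langle g,\Omega_{jk}\rangle_n\big|\le C(r\|g\|_n+r^2)\le\tfrac14\|g\|_n^2+C_2r^2,
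\end{equation}
where $r^2=(d^2+12m)\lambda^2$ and $C_2$ depends only on $M$. Apply Hoeffding's inequality to the products $U_hU_{h'}$. With probability at least $1-(pq)^{-3}$,
\begin{equation}\label{eq:norms}
\big|\|f\|_n^2-\|f\|^2\big|\le C\lambda|f|_1^2\qquad\text{for all affine }f .
\end{equation}

\textit{Step 2.}
On these events, $\Psi_{jk}(\hat\Omega_{jk})\le\Psi_{jk}(\Omega_{jk})\le2C_2r^2$. We bound the left side from below by Maurey's sampling argument \citep{pisier}.

The error $\delta=\Omega_{jk}-\hat\Omega_{jk}$ has $|\delta|_1\le2M$, so it is the mean of a random element of $\cG_1$. Let $g\in\cG_m$ be the average of $m$ independent copies of that element. With the data held fixed,
\[
\EE\langle g,\delta\rangle_n=\|\delta\|_n^2,\qquad\EE\|g\|_n^2\le\|\delta\|_n^2+4M^2/m .
\]
By \eqref{eq:uniform},
\[
\Psi_{jk}(\hat\Omega_{jk})\ge\EE\big\{2\langle g,\delta\rangle_n-\tfrac32\|g\|_n^2\big\}-2C_2r^2
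\ge\tfrac12\|\delta\|_n^2-\frac{6M^2}m-2C_2r^2 .
\]
Hence $\|\delta\|_n^2\le8C_2r^2+12M^2/m$. By \eqref{eq:norms}, passing to $\|\delta\|^2$ adds at most $C\lambda\le C(m\lambda^2+1/m)$. This proves the first claim, and the second follows by substitution. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:poly}}
Every error is at most $2M$, so we may assume that $d\lambda$ is smaller than any given constant. In particular, $n\ge C\log(pq)$. We work on the event \eqref{eq:norms}.

\textit{Part (a).}
Use \eqref{eq:uniform} with $m=1$. The criterion defining $\tilde\Omega_{jk}$ is at most $Cd\lambda$ at $\Omega_{jk}$, and hence also at $\tilde\Omega_{jk}$. Their difference $\delta$ thus satisfies $\max_h|\langle u_h,\delta\rangle_n|\le Cd\lambda$. It follows that $\|\delta\|_n^2\le Cd\lambda|\delta|_1\le Cd\lambda$, and \eqref{eq:norms} completes the proof.

\textit{Part (b).}
With suitable constants, the events in the following two steps hold simultaneously for all $\bm v$ with probability at least $1-(pq)^{-3}$.

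\textit{Step 1: The first half.}
Let $\bm V$ list the variables $U_hX_l$ and $-U_h$ for $0\le h\le q$ and $l\in[p]$. If $\bm\gamma$ is the coefficient vector of an affine pair $(\bm a,b)$, then $\bm\gamma^\T\bm V=\bm a(\bm U)^\T\bm X-b(\bm U)$. Put $H_{\bm\gamma}=\|\bm a(\bm U)\|_2^2+b(\bm U)^2$. Assumptions~\ref{as:eig} and~\ref{as:kurtosis} give
\begin{equation}\label{eq:moments}
\EE\{(\bm\gamma^\T\bm V)^2\mid\bm U\}\ge cH_{\bm\gamma},\qquad
\EE\{(\bm\gamma^\T\bm V)^4\mid\bm U\}\le CH_{\bm\gamma}^2,\qquad
\|H_{\bm\gamma}\|\le M\,\EE H_{\bm\gamma},
\end{equation}
the last by Minkowski's inequality. By the Paley--Zygmund inequality, $\PP(|\bm\gamma^\T\bm V|\ge c)\ge c$ whenever $\EE H_{\bm\gamma}=1$.

Apply Lemma~\ref{lem:smallball} to $\mathcal S=\{\bm\gamma:\EE H_{\bm\gamma}=1,\ \|\bm\gamma\|_1\le c'/\lambda\}$. The entries of $\bm V$ are sub-Gaussian, so the second term in that lemma is at most $Cc'\sqrt n$. Choose $c'$ small and use homogeneity. With probability at least $1-e^{-cn}$, for every $\bm\gamma$,
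\begin{equation}\label{eq:isometry}
\EE H_{\bm\gamma}\le C\,\EE_n(\bm\gamma^\T\bm V)^2+C\lambda^2\|\bm\gamma\|_1^2,
\end{equation}
where $\EE_n$ denotes the average over the first half.

Now let $\bm\gamma$ be the coefficient vector of $(\hat{\bm a}-\bm a^*,\hat b-b^*)$, so that $\|\bm\gamma\|_1\le Cd$. With $\xi$ as in Lemma~\ref{lem:value}, we have $\bm v^\T(\hat{\bm a}-\bm a^*)(\bm U)=\bm\gamma^\T\EE(\xi\bm V\mid\bm U)$. Optimality in \eqref{eq:value} and Bernstein's inequality give
\[
\EE_n(\bm\gamma^\T\bm V)^2\le2\|\bm\gamma\|_1\big\|\EE_n\{\xi\bm V-\EE(\xi\bm V\mid\bm U)\}\big\|_\infty\le Cd\lambda .
\]
By \eqref{eq:moments} and \eqref{eq:isometry}, $\|H_{\bm\gamma}\|\le Cd\lambda$.

\textit{Step 2: The second half.}
Condition on the first half. The point $(\bm a^*(\bm u),b^*(\bm u))$ lies in the ball of radius $2M^2$, so projection does not increase the error. Let $Z=(Z^+-Z^-)/4$ and $z(\bm u)=\EE(Z\mid\bm U=\bm u)$. By \eqref{eq:variational}, the conditional mean of each $Z^\pm$ differs from $\bm v^\T\bm\Omega\bm v$ by at most $CH_{\bm\gamma}$. Hence $\|z-\Omega_{jk}\|\le Cd\lambda$.

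Because of the projection, $Z$ has bounded sub-exponential norm. Apply Bernstein's inequality to $U_hZ$ and $U_hU_{h'}$. The empirical mean of $f^2-2fZ$ is then within $C\lambda$ of its expectation, uniformly over $|f|_1\le M$. Therefore
\[
\|\check\Omega_{jk}-z\|^2\le\|\Omega_{jk}-z\|^2+C\lambda,
\]
and the triangle inequality gives \eqref{eq:rate}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}
Steps 1--3 concern the second term. They assume only that $p>d$, $q\ge d$, and $d\ge d_0$ for a large absolute constant $d_0$.

\textit{Step 1: The models.}
Let $D$ be the largest power of two with $2D+1\le d$, and let $\bm H$ be a $D\times D$ Hadamard matrix. Take $K=\lceil\sqrt{\log d}\rceil$ in Section~\ref{sec:hidden}. For $t\in\{0,1\}$, let $\bm A_1,\dots,\bm A_D$ be copies of $\bm A$ built from independent Haar rotations.

Let $\bm F$ be the symmetric matrix with the same block pattern as $\bm A$, defined as follows. Its block between $\bm V$ and $\bm W$ is $\bm H/(24\sqrt D)$. Its entries between the first two nodes and the other $2D$ nodes all equal $1/(24\sqrt D)$. Then $\|\bm F\|_{\op}\le1/8$.

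Take $\bm\mu\equiv\bm0$. On the first $2D+2$ nodes, set
\begin{equation}\label{eq:hardmodel}
\bm\Omega(\bm u)=\bm\Delta+(1-u_{D+1})\bm F-u_{D+1}t\tau\bm J+\sum_{g=1}^Dz_g(\bm u)\bm A_g,
\qquad z_g(\bm u)=\frac1D\sum_{h=1}^DH_{gh}u_h .
\end{equation}
The remaining nodes are independent standard normal. The matrix \eqref{eq:hardmodel} is affine in $\bm u$, has constant diagonal, and has a graph of degree at most $d$.

For $\pi\le1/2$, let $\bm U=\bm0$ with probability $1-\pi$. For each $g\in[D]$, let $\bm U=(H_{g1},\dots,H_{gD},1,0,\dots,0)$ with probability $\pi/D$, and call these subjects group $g$. By orthogonality of $\bm H$, the precision matrix in group $g$ is \eqref{eq:groupprecision} with $\bm A=\bm A_g$.

The pair $\{1,2\}$ has strength $t\tau\sqrt\pi$ and is an edge only when $t=1$. Every other edge lies in the support of $\bm F$. The subjects with $\bm U=\bm0$ give each such edge strength at least $1/(24\sqrt{2D})\ge1/(24\sqrt d)$.

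\textit{Step 2: Assumption~\ref{as:eig} holds on the whole cube.}
For $\bm u\in[-1,1]^q$, orthogonality gives $\|\bm z(\bm u)\|_2\le1$. Fix unit vectors $\bm y\in\R^{2D+2}$ and $\bm z\in\R^D$. The form $\bm y^\T\bm A_g\bm y$ is a sum of five terms. Conditionally on the other rotation where necessary, each term is a coordinate of a uniform unit vector in $\R^D$, times a number of magnitude at most $2\rho$. So $\bm y^\T\bm A_g\bm y$ is centered with sub-Gaussian norm $O(\rho/\sqrt D)$. By independence, the same holds for $\sum_gz_g\bm y^\T\bm A_g\bm y$.

Take a union bound over $1/4$-nets for $\bm y$ and $\bm z$, which together give at most $9^{3D+2}$ pairs. With probability at least $1-e^{-D}$,
\[
\sup_{\|\bm z\|_2\le1}\Big\|\sum_{g=1}^Dz_g\bm A_g\Big\|_{\op}\le C_3\rho
\]
for an absolute constant $C_3$. Fix $\rho=\min\{1/32,1/(8C_3)\}$. On this event, throughout the cube,
\[
\|\bm\Omega(\bm u)-\bm I\|_{\op}\le\rho^2+\tfrac14+\tau+\tfrac18\le\tfrac12 .
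\]
Conditioning the rotations on this event defines a prior $\Pi_t$ on $\cP(d)$.

\textit{Step 3: The two priors are indistinguishable.}
We may assume $C_1\ge1$. Set
\[
N=\Big\lfloor\frac{De^{-4K}}{C_1K}\Big\rfloor,\qquad\pi=\min\Big\{\frac12,\frac{DN}{6n}\Big\}.
\]
Each group has expected size at most $N/6$. By Chernoff's bound, all groups have size at most $N$ except with probability $D2^{-N}$.

The law of the covariates does not depend on $t$, nor does the law of the subjects with $\bm U=\bm0$. Before the conditioning in Step 2, the groups are independent given the covariates, and a group of size $N_g$ has law $Q_{t,N_g}$. By Lemma~\ref{lem:hidden}, the total variation distance between the laws of the sample under $\Pi_0$ and $\Pi_1$ is at most
\[
2e^{-D}+D2^{-N}+D\sqrt Ne^{-2K^2}\le2e^{-D}+D2^{-N}+d^{-1/2}\le\frac1{10}.
\]
Since $\tau\ge e^{-CK}$ and $DN\ge d^2e^{-CK}$, the edge $\{1,2\}$ has, under $\Pi_1$, strength
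\begin{equation}\label{eq:strength}
\tau\sqrt\pi\ge e^{-C_4\sqrt{\log d}}\min\{1,d/\sqrt n\}
\end{equation}
for an absolute constant $C_4$.

\textit{Step 4: Conclusion.}
The law of $\bm U$ is the same under both priors, so comparing $\|\hat f_{12}\|$ with $\tau\sqrt\pi/2$ defines a test between them. Its two error probabilities sum to at least $9/10$. Some model therefore has $\|\hat f_{12}-\Omega_{12}\|\ge\tau\sqrt\pi/2$ with probability at least $9/20$. This gives the second term.

For the first term, let $m$ be the smallest integer with $n\le cm^2\log\min(p,q)$, where $c$ is the constant in Lemma~\ref{lem:weak}. Since $\min(p,q)\ge C$, we have $m\le\sqrt n$, and hence $m^4\le q$. Apply that lemma to the test that compares $\max_{j\ne k}\|\hat f_{jk}\|$ with $1/(8\sqrt m)$. The same argument gives the first term.

The larger of the two terms is at least half their sum. When $d<d_0$, the second term is at most a constant multiple of the first. \hfill$\blacksquare$

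\subsection{Proofs of Theorem~\ref{thm:graph} and Corollary~\ref{cor:six}}
On the event used in the proof of Theorem~\ref{thm:upper}, \eqref{eq:norms} gives
\[
\big|\|\hat\Omega_{jk}\|_n-\|\Omega_{jk}\|\big|\le C\sqrt\lambda+\|\hat\Omega_{jk}-\Omega_{jk}\| .
\]
Choose $C_0$ large, and then choose the constant in the condition on $n$. The right side is then less than $\kappa/2$ for all $j\ne k$, so $\hat E=E$. This proves part (a). The claims for $\tilde\Omega_{jk}$ and $\check\Omega_{jk}$ follow in the same way from Theorem~\ref{thm:poly}.

For part (b), apply Lemma~\ref{lem:weak} with $m=\lfloor(4\kappa)^{-2}\rfloor$. All models involved lie in $\cP(d,\kappa)$, and $m^4\le q$. If $n\le c\kappa^{-4}\log\min(p,q)$, every estimator of $E$ errs with probability at least $9/20$ under one of them. This gives the first term, which also covers the second when $d<d_0$.

Now let $d\ge d_0$ and $n\le e^{-2C_4\sqrt{\log d}}d^2/\kappa^2$. For large $d_0$,
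\[
\kappa\le1/(24\sqrt d)\le e^{-C_4\sqrt{\log d}} .
\]
By \eqref{eq:strength} and Step 1 of Section~\ref{sec:lowerproof}, both $\Pi_0$ and $\Pi_1$ are then supported on $\cP(d,\kappa)$. Their graphs differ in the edge $\{1,2\}$, so every estimator again errs with probability at least $9/20$ under some model.

Part (a) of the corollary is immediate. For part (b), use $d=\lfloor M^2/\kappa^2\rfloor$ in the upper bound and $d=\lfloor(24\kappa)^{-2}\rfloor$ in the lower bound. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:support}}
Take $d=\lfloor(24\kappa)^{-2}\rfloor$, and define $D$ and $\bm F$ as in Section~\ref{sec:lowerproof}. Take $K=\lceil2A\rceil+2$ and $N=\lfloor\sqrt D\rfloor$, so that $\tau$ depends only on $A$.

Let $\bm U=\bm0$ with probability $1/2$, and let $\bm U=\bm e_g$ with probability $1/(2q)$ for each $g\in[q]$. Draw independent copies $\bm A_1,\dots,\bm A_q$ of $\bm A$. Take $\bm\mu\equiv\bm0$. On the first $2D+2$ nodes, let $\bm\Omega$ be the affine function with
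\[
\bm\Omega(\bm0)=\bm\Delta+\bm F,\qquad\bm\Omega(\bm e_g)=\bm\Delta-t\tau\bm J+\bm A_g,
\]
and let the other nodes be independent standard normal. These matrices have eigenvalues in $[1/2,3/2]$. The pair $\{1,2\}$ has strength $t\tau/\sqrt2$, and every other edge has strength at least $\kappa$. For small $\kappa$ and $t\in\{0,1\}$, the models therefore lie in the enlarged class.

With $n=q$, each group has expected size $1/2$. As in Step 3 of Section~\ref{sec:lowerproof}, the total variation distance between the laws of the sample at $t=0$ and $t=1$ is at most
\[
q2^{-N}+q\sqrt N\,(C_1KN/D)^{(K+1)/2}.
\]
Since $q=O(D^{A/2})$, this is $O(D^{(2A-K)/4})$, which tends to zero as $\kappa\to0$. The two graphs differ, so no estimator recovers both with probability at least $2/3$. \hfill$\blacksquare$

\end{document}
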